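# When are known factors redundant? A sparsity threshold in Gaussian factor models with noisy and asynchronous data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much is learned about a large factor model by observing its factors, when the $d$ assets and the factors trade asynchronously and carry microstructure noise of comparable size. The model is Gaussian with constant covariances, and known diversified portfolios fix the units of the factors. Each price is recorded about $n\ge d$ times a day for at least five days. From the asset prices alone we construct synthetic factor prices. If the idiosyncratic covariance matrix has at most $m$ nonzero entries per row, in unknown positions, the synthetic data set is within $O(m\,d^{-1/4}\sqrt{\log d})$ of the real one in total variation. Every procedure that uses the factors can then be imitated without them, under every bounded loss on the parameters. Up to a factor $\log d$ and truncation at one, this order is optimal even with known loadings, provided $m\ge C\log d$ and $n\ge d\log^4d$. The factors thus become informative at $m\approx d^{1/4}$. If the nonzero entries lie in known sector blocks of size at most $m$, the factors remain redundant for $m=o(\sqrt d/\log d)$.

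## 1. Introduction

A factor model for stock returns can be fitted with observed factors, with observed loadings, or with neither. Dai et al. (2019) study all three scenarios with noisy and asynchronous transaction prices. They use time-series regression (TSR), cross-sectional regression (CSR) and principal component analysis (PCA), respectively, and their error bounds rank the three estimators in that order. In their portfolio exercise for the S&P 500, PCA keeps up with TSR when the residual covariance matrix is thresholded by known sectors. It falls behind when the sparsity pattern is learned from the data.

Upper bounds for three estimators cannot tell us what the knowledge itself is worth. A better estimator might close a gap, and a different loss might open one. We therefore compare the information sets directly, in the sense of Le Cam (1964). The factors are redundant if a statistician who sees only the asset prices can generate a complete data set, factor prices included, that no test can tell from a real one.

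We work in a Gaussian, constant-covariance version of their model, with at least as many daily observations per asset as there are assets. The factors are normalized by known portfolios and are about as noisy as an individual asset. Let $m_d$ bound the number of nonzero entries in a row of the idiosyncratic covariance matrix. There are three findings.

First, the factors are redundant if $m_d\sqrt{\log d}=o(d^{1/4})$. The construction leaves the asset prices untouched and needs neither the sparsity pattern nor $m_d$.

Second, the exponent $1/4$ is exact. If $m_d/(d^{1/4}\sqrt{\log d})\to\infty$ and $n/(d\log^4d)\to\infty$, the Le Cam distance tends to its largest possible value. This holds for every admissible loading matrix, even a known one, and for every admissible arrangement of trading times. Both findings extend to the approximate sparsity used by Dai et al. (2019).

Third, known sectors keep the factors redundant up to $m_d=o(\sqrt d/\log d)$. Between $d^{1/4}$ and $d^{1/2}$, therefore, a known sector structure can replace the factors, whereas known loadings cannot.

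The exponent has a simple explanation. Over a horizon $\ell$, a diversified portfolio tracks its factor with error variance of order $\ell/d$. Averaging the factor's own quotes leaves error variance of order $1/(n\ell)$. The quotes thus reveal the tracking error only when $\ell\gtrsim\sqrt{d/n}$, and they measure its variance with relative error $(d/n)^{1/4}$. The assets measure each idiosyncratic covariance with error $n^{-1/4}$, and $m_d$ such errors per row can accumulate in the tracking variance. The two errors meet at $m_d=d^{1/4}$, whatever the value of $n$. Our upper bound shows that no other use of the factors does substantially better.

This paper is closest to the literature on high-frequency factor models. Fan et al. (2016), Aït-Sahalia and Xiu (2017), Fan and Kim (2018) and Dai et al. (2019) obtain rates for particular estimators. Tao et al. (2013) find the minimax rate for a sparse covariance matrix without factors. In discrete time, Bai (2003), Bai and Ng (2023) and Liao et al. (2026) give conditions under which particular statistics may treat estimated factors as observed. Our comparison covers all procedures at once.

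It is also related to work on the equivalence of experiments. Reiß (2011) and Bibinger et al. (2014) reduce noisy prices to white-noise experiments in fixed dimension. Bresler and Harbuzova (2025) give total variation reductions between spiked matrix models. We know of no earlier result of this kind on the value of noisy observed factors.

Several of our tools are borrowed. Pre-averaging is due to Jacod et al. (2009), and the use of known diversified portfolios follows Pesaran (2006) and Fan and Liao (2022). Our thresholding iteration resembles that of Netrapalli et al. (2014). We split the sample as in Nussbaum (1996), and correct for estimated loadings in the spirit of Angrist and Krueger (1995). The lower bound uses priors with matching moments, following Lepski et al. (1999) and Cai and Low (2011). It hides a common shift among sparse effects, a difficulty studied for independent observations by Cai and Jin (2010), Carpentier et al. (2021) and Kotekal and Gao (2025).

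Section 2 gives the model. Section 3 presents the construction and the theorems. Section 4 discusses their scope, and Section 5 concludes. The proofs are in the Appendix.

## 2. Model setup and assumptions

### 2.1. Notation

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\rm MAX}$ and $\|\cdot\|_1$ for the operator norm, the Frobenius norm, the largest absolute entry and the largest absolute column sum. For positive semi-definite matrices, $P\asymp Q$ means $cQ\preceq P\preceq CQ$. The total variation distance $\mathrm{TV}$ takes values in $[0,1]$.

The number of factors $r$, the number of days $T\ge5$ and a constant $\kappa\ge2$ are fixed. The positive constants $c,C$ depend only on these three and may differ between occurrences. Throughout,

$$n\ge d\ge3,\qquad \omega=n^{-1/4}\sqrt{\log d}<1 .$$

### 2.2. Factor dynamics

**Assumption 1.** The days are independent. On each day, represented by $[0,1]$, the efficient log-prices are $Y_t=\beta X_t+Z_t$. Here $X$ and $Z$ are independent driftless Brownian motions started at zero, with covariance matrices $E$ and $\Gamma$. The eigenvalues of $E$ and $\Gamma$ lie in $[1/\kappa,\kappa]$, and $\|\beta\|_{\rm MAX}\le\kappa$.

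Put $L=\beta E\beta^\top$ and $\Sigma=L+\Gamma$. Replacing $(\beta,X)$ by $(2\beta,X/2)$ changes the factors but not the assets, so some normalization is needed.

**Assumption 2.** There is a known $d\times r$ matrix $w$ with $\|w\|_{\rm MAX}\le\kappa/d$ and $w^\top\beta=I_r$.

With one factor and equal weights, this says that the average beta is one. Assumptions 1 and 2 imply $\beta^\top\beta\asymp dI_r$, so the factors are pervasive.

### 2.3. Sparsity

Let $m_d\ge1$. We consider two restrictions on $\Gamma$.

- **(S) Unknown pattern.** For some $q\in[0,1)$, $\max_i\sum_j|\Gamma_{ij}|^q\le m_d$, with $0^0=0$.
- **(L) Known location.** $\Gamma$ is block diagonal with respect to a known partition into sectors of size at most $m_d$. In this case we set $q=0$.

The effective sparsity is $s=m_d\,\omega^{-q}$. It equals $m_d$ when $q=0$.

### 2.4. Microstructure noise

Number the assets $1,\dots,d$ and the factors $d+1,\dots,d+r$. Series $i$ is recorded at known times $t^i_j$, which may change from day to day.

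**Assumption 3.** Each recorded price is the efficient price plus a centered Gaussian error. The errors are mutually independent and independent of $(X,Z)$. For asset $i$ their variance $\sigma_i^2\in[1/\kappa,\kappa]$ is unknown. For the factors their variance $\tau^2\in[0,\kappa]$ is known.

### 2.5. Asynchronicity

**Assumption 4.** Each day is divided into cells of a common length $h\le\kappa\,n^{-3/4}d^{-1/4}$. Every cell contains between $nh/\kappa$ and $\kappa nh$ observation times of every series.

Within a cell the times are arbitrary. Random times independent of prices and noise are handled by conditioning. For example, by a Chernoff bound, Poisson arrivals with intensities in $[2n/\kappa,\kappa n/2]$ satisfy Assumption 4 with probability tending to one if $n/(d\log^4d)\to\infty$.

## 3. Three scenarios and their asymptotic comparison

### 3.1. The value of observing the factors

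Let $Y^\star$ and $X^\star$ collect all recorded asset and factor prices, and let $\mathbb P_\theta$ be their joint law, where $\theta=(\beta,E,\Gamma,\sigma_1^2,\dots,\sigma_d^2)$. Let $\Theta_{\rm S}$ and $\Theta_{\rm L}$ be the sets of parameters allowed by Assumptions 1–3 under (S) and (L). Let $\Theta_{\rm S}(\beta)$ be the subset of $\Theta_{\rm S}$ with loadings $\beta$. Define

$$\Delta(\Theta)=\inf_{\mathcal K}\ \sup_{\theta\in\Theta}\ \mathrm{TV}\big(\text{law of }\mathcal K(Y^\star)\text{ under }\theta,\ \mathbb P_\theta\big),$$

where $\mathcal K$ ranges over randomized maps from asset prices to complete data sets. Since discarding $X^\star$ is free, $\Delta(\Theta)$ is the Le Cam distance between the experiments with and without the factors. In $\Delta(\Theta_{\rm S}(\beta))$ the map may depend on $\beta$. That quantity is therefore the value of the factors to someone who knows the loadings.

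### 3.2. Synthetic factor prices

To generate the factor prices of one day, choose four other days and label them $0,1,2,3$.

**Step 1: pre-averaging.** Consider a window $[u,u+\ell]$ made of $k\ge7$ consecutive cells. Let $g(t)=\sqrt{2/\ell}\,\sin(\pi(t-u)/\ell)$ on the window and $g=0$ elsewhere. Let $\Delta_cg$ be the increment of $g$ over cell $c$. For series $i$, form

$$-\sum_c(\Delta_cg)\times(\text{average recorded price in cell }c).$$

Its signal part is the integral of a known step function $\tilde g_i$ against the efficient price. Divide by $\int\tilde g_ig$. The result has the form

$$\bar Y_i=\int g_i\,dY_i+\bar\varepsilon_i,\qquad \operatorname{Var}\bar\varepsilon_i=a_i\sigma_i^2,$$

with $g_i$ and $a_i$ known. Pre-averaged factor returns $\bar X$ are defined in the same way.

Take $k=\lceil1/(h\sqrt n)\rceil$ and $N=\lfloor1/(kh)\rfloor\asymp\sqrt n$ disjoint windows. On each day, let $\hat\sigma_i^2$ be half the average squared tick return of asset $i$. Let $\hat\Sigma_p$ be the average of $\bar Y\bar Y^\top-\operatorname{diag}(a_i\hat\sigma_i^2)$ over the windows of day $p$.

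**Step 2: thresholding.** For a symmetric matrix $S$, define

$$\mathsf E(S)=w^\top Sw,\qquad \mathsf b(S)=Sw\,\mathsf E(S)^{-1},\qquad \mathsf L(S)=\mathsf b(S)\mathsf E(S)\mathsf b(S)^\top .$$

At $S=L$ these return $E$, $\beta$ and $L$. Put $\lambda_j=\max(2^{-j}\kappa,C_0\omega)$, where the constant $C_0$ is fixed in the proof of Lemma 4. Start from $\Gamma^{(0)}=0$. Obtain $\Gamma^{(j)}$ by soft-thresholding every entry of $\hat\Sigma_0-\mathsf L(\hat\Sigma_0-\Gamma^{(j-1)})$ at level $\lambda_j$. Call the result of $\lceil\log_2n\rceil$ steps $\Gamma^*$, and set

$$\hat E=\mathsf E(\hat\Sigma_0-\Gamma^*),\qquad \hat\beta_p=\mathsf b(\hat\Sigma_p-\Gamma^*),\quad p=0,1,2,3 .$$

Under (S), let $\hat\Gamma=\Gamma^*$. Under (L), let $\hat\Gamma$ be the block-diagonal part of $\hat\Sigma_0-\hat\beta_0\hat E\hat\beta_0^\top$.

**Step 3: filtering.** Pool all observation times of the day to be generated. Let $\mathcal H$ be the finite-dimensional space of functions that are constant between these times, with the $L^2[0,1]$ inner product. Define

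$$A_if=\Big(\int_0^{t^i_j}f\Big)_j,\qquad A=\operatorname{diag}(A_1,\dots,A_d),\qquad F=\operatorname{diag}(A_{d+1},\dots,A_{d+r}).$$

The slope $x\in\mathcal H^r$ of the linearly interpolated factor path is Gaussian with covariance $\Lambda=E\otimes I$. The day's asset prices are $y=Bx+\nu$, where $\nu\sim N(0,V)$ is independent of $x$ and

$$B=A(\beta\otimes I),\qquad V=A(\Gamma\otimes I)A^\top+\operatorname{diag}(\sigma_i^2I).$$

Given $y$, the day's factor prices therefore have law $N(F\bar x,\Omega)$, where

$$\Pi=\Lambda^{-1}+B^\top V^{-1}B,\qquad \bar x=\Pi^{-1}B^\top V^{-1}y,\qquad \Omega=F\Pi^{-1}F^\top+\tau^2I. \tag{1}$$

Define $\hat\Lambda,\hat V,\hat\Pi,\hat\Omega$ by inserting the estimates from day 0. Put $\hat B_p=A(\hat\beta_p\otimes I)$ and $W=\hat\Pi^{-1}\hat B_0^\top\hat V^{-1}$. The plug-in filter $Wy$ is attenuated by the errors in $\hat\beta_0$, and we use the other three days to correct it:

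$$\hat x_0=Wy,\qquad \hat x_p=W\{y+(\hat B_0-\hat B_p)\hat x_{p-1}\},\quad p=1,2,3. \tag{2}$$

Draw the synthetic factor prices from $N(F\hat x_3,\hat\Omega)$. If any step is undefined, output zero. Doing this for every day, with independent draws, gives $\tilde X^\star$.

**Theorem 1.** *Suppose Assumptions 1–4 hold, $n\ge d$ and $\tau^2\ge1/\kappa$. Let $\tilde{\mathbb P}_\theta$ be the law of $(Y^\star,\tilde X^\star)$. Then, for the constructions under (S) and (L) respectively,*

$$\Delta(\Theta_{\rm S})\le\sup_{\theta\in\Theta_{\rm S}}\mathrm{TV}(\tilde{\mathbb P}_\theta,\mathbb P_\theta)\le C\,\frac{s\sqrt{\log d}}{d^{1/4}},$$

$$\Delta(\Theta_{\rm L})\le\sup_{\theta\in\Theta_{\rm L}}\mathrm{TV}(\tilde{\mathbb P}_\theta,\mathbb P_\theta)\le C\,\frac{\sqrt{m_d\log d}}{d^{1/4}} .$$

Take any estimator, test, confidence set or portfolio rule that uses $(Y^\star,X^\star)$, and apply it to $(Y^\star,\tilde X^\star)$ instead. At every $\theta$, the law of its output changes by at most the stated bound. So does its risk under any loss in $[0,1]$ that depends on $\theta$ and the action. For $q=0$ the bounds do not involve $n$, so sampling faster never restores the value of the factors.

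### 3.3. A lower bound that allows known loadings

**Theorem 2.** *Suppose Assumptions 1–4 hold, $m_d\ge2$ and $n\ge d\log^4d$. Put*

$$\varrho=\frac{s}{(1+d\tau^2)^{1/4}\sqrt{\log d}} .$$

*There are constants $c,C$ such that, if $d\ge C$ and $s\ge C\log d$, then for every $\beta$ allowed by Assumptions 1 and 2,*

$$\Delta(\Theta_{\rm S})\ge\Delta(\Theta_{\rm S}(\beta))\ge c\min(1,\varrho).$$

*If in addition $d\to\infty$, $\varrho\to\infty$ and $n/(d\log^4d)\to\infty$, then $\Delta(\Theta_{\rm S}(\beta))\to1$.*

The experiments are separated by the tracking variance $w_1^\top\Gamma w_1$, where $w_1$ is the first column of $w$. From the assets alone, many small idiosyncratic covariances can look like a slightly more volatile factor. The factor's own price tells the two apart.

### 3.4. A comparison of the three scenarios

The two theorems give the following transition.

**Corollary 1.** *Suppose Assumptions 1–4 hold, $\tau^2\ge1/\kappa$, $d\to\infty$ and $n/(d\log^4d)\to\infty$. Let $q=0$ and $m_d=\lfloor d^\alpha\rfloor$, with $0<\alpha<1$.*

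1. *If $\alpha<1/4$, then $\Delta(\Theta_{\rm S})$ and $\Delta(\Theta_{\rm S}(\beta))$ both equal $d^{\alpha-1/4+o(1)}$.*
2. *If $\alpha>1/4$, then both tend to one.*
3. *If $\alpha<1/2$, then $\Delta(\Theta_{\rm L})\to0$.*

Below the threshold, knowing neither factors nor loadings is asymptotically as good as knowing the factors. Knowing the loadings is at least as good, since they can be ignored. In this range, any lasting advantage of TSR over CSR or PCA comes from the estimators and not from their information. Above the threshold, the factors solve a problem that cannot be solved from the loadings.

For $1/4<\alpha<1/2$, the value of the factors tends to zero under (L) and to one under (S). This parallels the empirical pattern in Dai et al. (2019), although our lower bound does not use their portfolio loss.

The noise in the factors is essential. If $\tau=0$, then $\varrho=s/\sqrt{\log d}$. Under the growth conditions of Corollary 1, Theorem 2 then gives $\Delta(\Theta_{\rm S})\to1$ as soon as $s\ge C\log d$.

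## 4. Practical considerations

The construction uses $w$, $\tau$, $\kappa$ and the sampling design, together with the sectors under (L). It does not use $m_d$ or $q$. We have not tracked the constants, and we report no simulation or empirical evidence. The results should not be read as a numerical cutoff for a particular index.

Our model is narrower than that of Dai et al. (2019). It excludes stochastic volatility and dependent or endogenous noise, and their PCA scenario does not assume known portfolios $w$. These restrictions matter for Theorem 1. The lower bound carries over to any larger model that contains ours.

The condition $\tau^2\ge1/\kappa$ suits factors that are traded securities, such as ETFs. It does not suit factors whose noise has been averaged away. Redundancy also concerns only the parameters of the model, so decisions about the realized factor path are not covered.

## 5. Conclusion

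In a Gaussian, constant-covariance factor model with normalized factors and noisy, asynchronous prices, the value of observing the factors is governed by idiosyncratic sparsity. When the factors are as noisy as the assets, $n\ge d\log^4d$ and $s\ge C\log d$, that value is $\min(1,s/d^{1/4})$ up to logarithmic factors, whether or not the loadings are known. Known sectors keep it negligible for blocks of size $o(\sqrt d/\log d)$. We have not closed the logarithmic gap, and we do not claim that the bound for known sectors is sharp.

## Appendix. Mathematical proofs

We use two standard facts.

First, if $\xi\sim N(0,I)$ and $Q$ is symmetric, then

$$\mathbb P\big(|\xi^\top Q\xi-\operatorname{tr}Q|>2\sqrt t\,\|Q\|_F+2t\|Q\|\big)\le2e^{-t}. \tag{A.1}$$

In particular, consider an average of $N$ independent products of two centered, jointly Gaussian variables with bounded variances. It is within $C(\sqrt{t/N}+t/N)$ of its mean with probability at least $1-2e^{-t}$.

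Second, $\phi(x)=x/(1+x)$ is operator monotone on $[0,\infty)$. It is also 1-Lipschitz, so Weyl's monotonicity of eigenvalues gives

$$\operatorname{tr}\phi(P+Q)\le\operatorname{tr}\phi(P)+\operatorname{tr}Q\qquad(P,Q\succeq0). \tag{A.2}$$

### A.1. Proof of Theorem 1

Put $\eta=s\omega$ under (S) and $\eta=\sqrt{m_d}\,\omega$ under (L). Both claimed bounds equal $C\eta(n/d)^{1/4}$. We may assume that $\eta(n/d)^{1/4}$ is below a small constant, since otherwise there is nothing to prove. Then $d$ is large, $\omega\le\eta$ is small, and $s\le\sqrt d$. Lemmas 1–3 do not use this reduction.

Let $M_i=A_i^\top A_i$. Define $M$ on $\mathcal H$ by $\langle f,Mf\rangle=\int_0^1\Phi^2$, where $\Phi(t)=\int_0^tf$. On $L^2[0,1]$ this form has eigenvalues $\{\pi(l-1/2)\}^{-2}$. By the min–max principle, the $l$th largest eigenvalue of $M$ is at most $l^{-2}$.

**Lemma 1.** *For every series $i$ there is $Q_i\succeq0$ with $\|Q_i\|\le C/d$ and $\operatorname{tr}Q_i\le C\sqrt{n/d}$ such that*

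$$M_i\preceq C(nM+Q_i),\qquad nM\preceq C(M_i+I/d).$$

*Moreover, $\operatorname{tr}\phi(M_i)\le C\sqrt n$.*

*Proof.* Let $\Phi_c$ be the average of $\Phi$ over cell $c$. For $t\in c$ we have $\Phi(t)-\Phi_c=\int f\psi_t$, where $\psi_t$ is supported on $c$ and $|\psi_t|\le1$. Define $Q_i$ by $\langle f,Q_if\rangle=\sum_j(\int f\psi_{t^i_j})^2$. Assumption 4 gives

$$\|Q_i\|\le\kappa nh^2\le C/d,\qquad \operatorname{tr}Q_i\le\kappa nh\le C\sqrt{n/d},$$

$$\sum_j\Phi(t^i_j)^2\le2\kappa nh\sum_c\Phi_c^2+2\langle f,Q_if\rangle\le2\kappa n\int\Phi^2+2\langle f,Q_if\rangle .$$

Conversely, $\Phi(t)^2\le2\Phi(t^i_j)^2+2h\int_cf^2$ for $t,t^i_j\in c$. Average over the times in $c$, integrate over $t\in c$, and sum over cells. This gives

$$n\int\Phi^2\le2\kappa\sum_j\Phi(t^i_j)^2+2nh^2\|f\|^2 .$$

The last claim follows from (A.2) and the inequality $\sum_{l\ge1}\min(u,v/l^2)\le2\sqrt{uv}$. ∎

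Part (iii) of the next lemma says that the factor prices amount to only $\sqrt{n/d}$ effective observations once the asset prices are given.

**Lemma 2.** *Let $\tau^2\ge1/\kappa$ and $G=\Omega^{-1/2}F\Pi^{-1/2}$. Then:*

- *(i) $\|V^{-1/2}A\|\le C$.*
- *(ii) $\|V^{-1/2}A(b\otimes I)\Pi^{-1/2}\|\le C\|b\|_{\rm MAX}$ for every $d\times r$ matrix $b$.*
- *(iii) $\|G\|\le1$ and $\|G\|_F^2\le C\sqrt{n/d}$.*

*Proof.* We have $V\asymp AA^\top+I$, hence $A^\top V^{-1}A\asymp\operatorname{diag}(\phi(M_i))$. This proves (i).

Put $J=\phi(nM)+I/d$. Lemma 1 and operator monotonicity give $\phi(M_i)+I/d\asymp J$. Writing $b_i^\top$ for the rows of $b$, we get

$$(b\otimes I)^\top A^\top V^{-1}A(b\otimes I)\asymp\sum_ib_ib_i^\top\otimes\phi(M_i)\preceq Cd\,\|b\|_{\rm MAX}^2\,I_r\otimes J .$$

Since $\beta^\top\beta\asymp dI_r$ and $\Lambda\asymp I$, we also have

$$\Pi\succeq c\sum_i\beta_i\beta_i^\top\otimes\{\phi(M_i)+I/d\}\succeq cd\,I_r\otimes J .$$

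The two displays prove (ii).

Next, $GG^\top=\phi(\tau^{-2}F\Pi^{-1}F^\top)$, so $\|G\|\le1$. Put $P=(dJ)^{-1}$. It commutes with $M$ and satisfies $P\preceq I$. By the last display, Lemma 1 and (A.2),

$$\|G\|_F^2\le\sum_{i=d+1}^{d+r}\operatorname{tr}\phi(CP^{1/2}M_iP^{1/2})\le r\operatorname{tr}\phi(CnMP)+C\sqrt{n/d}.$$

An eigenvalue $z$ of $nM$ corresponds to the eigenvalue $z/(1+d\phi(z))$ of $nMP$. The latter is at most $\min\{z,(1+z)/d\}\le z/d+\min(z,1/d)$. Hence

$$\operatorname{tr}\phi(CnMP)\le C\sum_l\Big\{\min\Big(1,\frac n{dl^2}\Big)+\min\Big(\frac1d,\frac n{l^2}\Big)\Big\}\le C\sqrt{n/d}.\qquad∎$$

**Lemma 3.** *In a window of $k\ge7$ cells and length $\ell=kh$, all series $i,j$ satisfy*

$$\|g_i-g\|\le C/k,\qquad |\langle g_i,g_j\rangle-1|\le C/k^2,\qquad a_i\le C/(n\ell^2).$$

*Pre-averaged returns from disjoint windows are independent.*

*Proof.* Since $\sum_c\Delta_cg=0$, the function $\tilde g_i$ vanishes outside the window. This gives independence. On a cell, $\tilde g_i$ lies between the values of $g$ at the two endpoints. Hence $\|\tilde g_i-g\|\le h\|g'\|=\pi/k$. As $\|g\|=1$, the normalizer is within $\pi/k<1/2$ of one, and the first bound follows.

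The normalization makes $g_i-g$ orthogonal to $g$, so $\langle g_i,g_j\rangle=1+\langle g_i-g,g_j-g\rangle$. Finally, $a_i\le4\kappa(nh)^{-1}\sum_c(\Delta_cg)^2\le4\kappa\|g'\|^2/n$. ∎

**Lemma 4.** *For $p=0,\dots,3$ there is an event $\mathcal G_p$, determined by day $p$, with probability at least $1-C/d$ and the following property. Put $\delta_p=\hat\beta_p-\beta$ on $\mathcal G_p$ and $\delta_p=0$ otherwise. Let $\mathbb E_0$ denote expectation given day 0. Then, on $\mathcal G_0$,*

$$\|\hat\Gamma-\Gamma\|\le C\eta,\qquad \|\hat E-E\|+\max_i|\hat\sigma_i^2-\sigma_i^2|+\max_p\|\delta_p\|_{\rm MAX}\le C\omega, \tag{A.3}$$

$$\|\mathbb E_0\,\delta_p\delta_p^\top\|\le C\omega^2,\qquad p=1,2,3. \tag{A.4}$$

*Proof.* **Entrywise errors.** Here $k^{-2}\le C(nd)^{-1/2}\le C/d$ and $a_i\le C$. Write $D_p=\hat\Sigma_p-\Sigma$. Let $D_p^\circ$ be the same matrix computed with the true noise variances. Lemma 3 gives $\|\mathbb ED_p^\circ\|_{\rm MAX}\le Ck^{-2}$.

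The tick returns of an asset have a covariance matrix of bounded norm, and $\mathbb E\hat\sigma_i^2=\sigma_i^2+O(1/n)$. By (A.1) and a union bound, with probability at least $1-C/d$,

$$\max_i|\hat\sigma_i^2-\sigma_i^2|+\|D_p-D_p^\circ\|+\|D_p\|_{\rm MAX}\le C\omega .$$

Call this event $\mathcal G_p$. Under (L) we add one further requirement to $\mathcal G_0$ below.

**Algebra.** Put $R=I-\beta w^\top$, so that $R\beta=0$ and $\|R\|\le C$. For $S=L+D$ with $D$ symmetric,

$$\mathsf E(S)-E=w^\top Dw,\qquad \mathsf b(S)-\beta=RDw\,\mathsf E(S)^{-1}, \tag{A.5}$$

$$S-\mathsf L(S)=RDR^\top-(\mathsf b(S)-\beta)\,\mathsf E(S)\,(\mathsf b(S)-\beta)^\top. \tag{A.6}$$

For (A.6), note that $S-\mathsf L(S)$ annihilates $w$. It is therefore unchanged when multiplied by $R$ on the left and $R^\top$ on the right, and $R\,\mathsf b(S)=\mathsf b(S)-\beta$. When $\|Dw\|_{\rm MAX}$ is small, (A.5) gives

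$$\|\mathsf E(S)-E\|+\|\mathsf b(S)-\beta\|_{\rm MAX}+\|\mathsf L(S)-L\|_{\rm MAX}\le C\|Dw\|_{\rm MAX}. \tag{A.7}$$

**Thresholding.** We show by induction that $H^{(j)}=\Gamma^{(j)}-\Gamma$ satisfies $|H^{(j)}_{il}|\le\min(2\lambda_j,|\Gamma_{il}|)$ on $\mathcal G_0$. This is true for $j=0$. If it holds for $j$, then $\|H^{(j)}\|_1\le m_d(2\lambda_j)^{1-q}\le2s\lambda_j$. Apply (A.7) with $D=D_0-H^{(j)}$. The matrix thresholded at the next step then differs entrywise from $\Gamma$ by at most $C_1(\omega+s\lambda_j/d)$, where $C_1\ge1$ does not depend on $C_0$.

Choose $C_0=2C_1$. For large $d$ we have $C_1s/d\le1/4$, so this error is at most $\lambda_{j+1}$. Soft-thresholding at that level gives the claim for $j+1$. Thus $H=\Gamma^*-\Gamma$ satisfies

$$\|H\|\le\|H\|_1\le Cs\omega,\qquad \|Hw\|_{\rm MAX}\le Cs\omega/d\le C\omega/\sqrt d. \tag{A.8}$$

Together with (A.7), this proves (A.3) except for the bound on $\hat\Gamma$ under (L).

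**Loadings.** Let $v$ be a unit vector and $v'=R^\top v$. Then $\|v'\|\le C$ and $\beta^\top v'=0$. The factor part of $v'^\top\bar Y$ therefore equals $\sum_iv_i'\beta_i^\top\int(g_i-g)\,dX$. Its standard deviation is at most $C\|v'\|_1/k\le C\sqrt d/k\le C$. The idiosyncratic and noise parts have bounded variance as well, and so does $w^\top\bar Y$.

Each coordinate of $v'^\top D_p^\circ w$ thus has variance at most $C/N$. Its mean is at most $C\sqrt d\,k^{-2}\le Cn^{-1/2}$ in absolute value. By (A.5) and (A.8), on $\mathcal G_0$,

$$\|v^\top\delta_p\|\le C\|v'^\top D_p^\circ w\|+C\omega .$$

For $p\ge1$ the matrix $D_p^\circ$ is independent of day 0, which proves (A.4).

**Sectors.** By (A.6), $\hat\Gamma-\Gamma$ is the block-diagonal part of

$$RD_0R^\top+(H-RHR^\top)-\delta_0\hat E\delta_0^\top .$$

The entries of the second and third terms are at most $C\omega/\sqrt d$ and $C\omega^2$ in absolute value. Their blocks therefore have norms at most $C\omega$ and $C\eta^2$.

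In the first term, replacing $D_0$ by $D_0^\circ$ costs at most $C\omega$. For a unit vector $v$ supported on one sector, $\|v'\|_1\le C\sqrt{m_d}$. Hence $|\mathbb E\,v'^\top D_0^\circ v'|\le Cm_dk^{-2}\le C\omega$. Each sector's unit sphere has a $1/4$-net of at most $9^{m_d}$ points. Apply (A.1) on these nets with $t=C(m_d+\log d)$. With probability at least $1-C/d$, every block of $RD_0^\circ R^\top$ has norm at most $C\eta$. We include this event in $\mathcal G_0$. ∎

**Proof of Theorem 1.** The laws $\tilde{\mathbb P}_\theta$ and $\mathbb P_\theta$ have the same $Y^\star$-marginal. Given $Y^\star$, both are products over days. It is therefore enough to bound, for one day, the expected distance between $N(F\hat x_3,\hat\Omega)$ and $N(F\bar x,\Omega)$. At a cost of $C/d$, we work on $\mathcal G_0$ and run (2) with $\beta+\delta_p$ in place of $\hat\beta_p$.

Put $K_p=A(\delta_p\otimes I)$. By (A.3) and Lemma 2(ii),

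$$\|V^{1/2}\hat V^{-1}V^{1/2}-I\|+\|\Lambda^{1/2}\hat\Lambda^{-1}\Lambda^{1/2}-I\|\le C\eta,\qquad \|V^{-1/2}K_p\Pi^{-1/2}\|\le C\omega. \tag{A.9}$$

By (1), $V^{-1/2}B\Pi^{-1/2}$ and $\Lambda^{-1/2}\Pi^{-1/2}$ have norm at most one. Consequently,

$$\|\Pi^{1/2}\hat\Pi^{-1}\Pi^{1/2}-I\|\le C\eta,\qquad \|\Pi^{1/2}WV^{1/2}\|\le C. \tag{A.10}$$

For a random element $\xi$ of $\mathcal H^r$, define the seminorm

$$[\xi]=\sup_{\|v\|=1}\big\{\mathbb E_0\langle v,\Pi^{1/2}\xi\rangle^2\big\}^{1/2}.$$

Let $\bar\nu=y-B\bar x$. The vectors $\bar x$ and $\bar\nu$ are the conditional means of $x$ and $\nu$ given $y$, so their covariances are at most $\Lambda$ and $V$. Put $\zeta=W(y+K_0\bar x)-\bar x$. Since $B^\top V^{-1}\bar\nu=\Lambda^{-1}\bar x$,

$$\hat\Pi\zeta=(\hat B_0^\top\hat V^{-1}-B^\top V^{-1})\bar\nu-(\hat\Lambda^{-1}-\Lambda^{-1})\bar x .$$

Because $y$ is independent of day 0, (A.9) and (A.10) give $[\zeta]\le C\eta$.

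By (2), the errors $e_p=\hat x_p-\bar x$ satisfy

$$e_0=\zeta-WK_0\bar x,\qquad e_p=\zeta-WK_p\bar x+W(K_0-K_p)e_{p-1}.$$

Given day 0, $K_p$ is independent of $\bar x$, and $K_p\Lambda K_p^\top=A(\delta_pE\delta_p^\top\otimes I)A^\top$. Lemma 2(i) and (A.10) therefore give

$$[WK_p\bar x]^2\le C\|\mathbb E_0\,\delta_p\delta_p^\top\|.$$

The right side is at most $Cd\omega^2$ for $p=0$, and at most $C\omega^2$ for $p\ge1$ by (A.4).

For $p\ge1$, $K_p$ is also independent of $e_{p-1}$ given day 0. Conditioning further on day $p$ and using (A.9) and (A.10), we get $[W(K_0-K_p)e_{p-1}]\le C\omega[e_{p-1}]$. Hence $[e_0]\le C(\eta+\sqrt d\,\omega)$ and $[e_p]\le C\eta+C\omega[e_{p-1}]$. Since $\sqrt d\,\omega^3\le d^{-1/4}(\log d)^{3/2}\le C$,

$$[e_3]\le C(\eta+\sqrt d\,\omega^4)\le C\eta .$$

Finally,

$$\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}-I=G(\Pi^{1/2}\hat\Pi^{-1}\Pi^{1/2}-I)G^\top .$$

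This matrix has operator norm at most $1/2$ and Frobenius norm at most $C\eta\|G\|_F$. The formula for the Gaussian Kullback–Leibler divergence and Lemma 2(iii) give

$$\mathbb E_0\,\mathrm{KL}\big(N(F\hat x_3,\hat\Omega)\,\big\|\,N(F\bar x,\Omega)\big)\le\tfrac12\mathbb E_0\|G\Pi^{1/2}e_3\|^2+C\eta^2\|G\|_F^2\le C\eta^2\sqrt{n/d}.$$

By the inequalities of Pinsker and Jensen, the expected distance is at most $C\eta(n/d)^{1/4}$. This bound dominates the earlier cost $C/d$. ∎

### A.2. Proof of Theorem 2

Fix $\beta$ and let $b$ be its first column, so that $w_1^\top b=1$. Fix an integer $a\ge2$. We construct $a$ priors that the asset prices cannot distinguish but the complete data can. Throughout, $d$ is large, depending on $a$. Put

$$m_*=\frac{\min(s,\,1/\omega,\,d)}{8\kappa^2},\qquad p=\lceil C_2\log d\rceil,\qquad \mu=\frac{m_*\omega}{8a^2pd},\qquad \delta=d\mu,$$

where $C_2$ is chosen in Lemma 6. The hypotheses ensure that $m_*\ge30\log d$.

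**Lemma 5.** *There are probability measures $\pi_1,\dots,\pi_a$ on $[-\omega,\omega]$ with the same first $p$ moments and with $\pi_j(\{-j\mu\})\ge1-m_*/(8d)$.*

*Proof.* Bernstein's inequality states that a polynomial $P$ of degree at most $p$ satisfies $|P'(x)|\le p\,(\omega^2-x^2)^{-1/2}\sup_{[-\omega,\omega]}|P|$ for $|x|<\omega$. Since $j\mu\le\omega/2$, the functional $P\mapsto P(-j\mu)-P(0)$ has norm at most $2pj\mu/\omega$.

By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\nu_j^+-\nu_j^-$ on $[-\omega,\omega]$ of the same norm. The functional annihilates constants, so the two parts have equal mass, at most $m_*/(8ad)$. Let $\epsilon_x$ be the point mass at $x$. On polynomials of degree at most $p$, each of the measures

$$\epsilon_{-j\mu}+\nu_j^-+\sum_{l\ne j}\nu_l^+$$

agrees with $\epsilon_0+\sum_l\nu_l^+$. Divide them by their common mass. ∎

**The priors.** Let $U$ be symmetric with zero diagonal and independent $\pi_j$ entries above the diagonal. Put $U^b=(b_ib_lU_{il})$ and

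$$E=I_r-j\mu\operatorname{diag}(1,0,\dots,0),\qquad \Gamma=I_d+j\mu\,bb^\top+U^b,\qquad \sigma_i^2=1 .$$

Then

$$\Sigma=\beta\beta^\top+I_d+U^b, \tag{A.11}$$

which depends on $j$ only through the law of $U$.

Call an off-diagonal entry *exceptional* if it differs from the atom $-j\mu$ of the law from which it was drawn. Call $U$ *regular* if every row has fewer than $m_*/2$ exceptional entries. By Chernoff's bound, $U$ is regular except with probability $d(e/4)^{m_*/2}\le d^{-4}$. A regular $U$ satisfies

$$\|U\|_1\le da\mu+m_*\omega/2\le m_*\omega,\qquad \|U^b\|\le1/8. \tag{A.12}$$

These statements remain true if different entries are drawn from different $\pi_j$.

If $U$ is regular, then $\|\Gamma-I\|\le1/4$. An off-diagonal entry $\Gamma_{il}=b_ib_l(U_{il}+j\mu)$ vanishes unless $U_{il}$ is exceptional. Hence

$$\sum_l|\Gamma_{il}|^q\le\frac54+\frac{m_*}2(2\kappa^2\omega)^q\le\frac54+\frac{m_d}8\le m_d .$$

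Conditioning on regularity thus gives a prior supported on $\Theta_{\rm S}(\beta)$. We call it prior $j$.

**Lemma 6.** *For a suitable $C_2$, the marginal laws of $Y^\star$ under any two of the priors are within $Cd^{-2}$ in total variation.*

*Proof.* If $\|U^b\|\le1/2$, let $\mathbb Q_U$ be the law of $Y^\star$ under (A.11). Otherwise let it be an arbitrary fixed law. Removing the conditioning on regularity changes each mixture by at most $d^{-4}$. We now pass from one mixture to the other by changing the law of one entry $U_{il}$ at a time.

Condition on the other entries. Except with probability $d^{-4}$, (A.12) holds with $U_{il}$ set to zero. Then $\|U^b\|\le1/2$ for every value $t\in[-\omega,\omega]$ of that entry. The law $\mathbb Q_U$ is centered Gaussian with covariance $\mathcal V+t\mathcal D$. Call its density $f_t$.

On each day $\mathcal V\succeq\frac12(AA^\top+I)$, and the only nonzero blocks of $\mathcal D$ are $b_ib_lA_iA_l^\top$ and its transpose. The matrix $(A_iA_i^\top+I)^{-1/2}A_i$ has norm at most one and squared Frobenius norm $\operatorname{tr}\phi(M_i)$. By Lemma 1, $S=\mathcal V^{-1/2}\mathcal D\mathcal V^{-1/2}$ therefore satisfies

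$$\|S\|\le C,\qquad \|S\|_F^2\le C\sqrt n .$$

A Gaussian integral gives

$$\int\frac{f_tf_u}{f_0}=\det(I-tuS^2)^{-1/2}=\sum_{k\ge0}c_k(tu)^k,\qquad c_k\ge0 .$$

Let $\bar f$ and $\bar f'$ be the mixtures of $f_t$ under the two laws of the entry. Their first $p$ moments agree, and their $k$th moments differ by at most $2\omega^k$. Hence

$$\int\frac{(\bar f-\bar f')^2}{f_0}\le4\sum_{k>p}c_k\omega^{2k}\le4^{1-p}\det(I-4\omega^2S^2)^{-1/2}\le4^{1-p}e^{4\omega^2\|S\|_F^2}\le4^{1-p}d^{\,C}.$$

Here we used $4\omega^2\|S\|^2\le1/2$. For large $C_2$ the right side is at most $d^{-8}$. By the Cauchy–Schwarz inequality, each change of an entry costs at most $2d^{-4}$ in total variation. There are fewer than $d^2$ changes. ∎

**Proof of Theorem 2.** Draw $j$ uniformly from $\{1,\dots,a\}$, draw $\theta$ from prior $j$, and ask for $j$. By Lemma 6, any rule based on $Y^\star$ and $\beta$ succeeds with probability at most $1/a+Cd^{-2}$. Suppose a rule based on $(Y^\star,X^\star)$ and $\beta$ succeeds with probability $\gamma$. Applying it to $\mathcal K(Y^\star)$ shows that

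$$\Delta(\Theta_{\rm S}(\beta))\ge\gamma-1/a-Cd^{-2}. \tag{A.13}$$

We construct such a rule from one day of data. Let $N_0=\lceil\sqrt{n/(1+d\tau^2)}\rceil$. Take $N_0$ disjoint windows of $k=\lfloor1/(hN_0)\rfloor$ cells each. Then $k\ge c\sqrt d$ and $\ell\ge1/(2N_0)$. In window $I$, form

$$\xi_I=\sqrt d\,(w_1^\top\bar Y-\bar X_1).$$

Given $\theta$, these variables are independent, centered and Gaussian. By Lemma 3, the variance of $\xi_I$ has the following three parts.

- The noise part is known and is at most $C(1+d\tau^2)N_0^2/n\le C$.
- Since $w_1^\top\beta=(1,0,\dots,0)$, the factors enter only through the differences $g_i-g$. Their part is a known number, at most $Cd/k^2\le C$, plus $O(a\mu)$.
- The idiosyncratic part is $d\sum_{i,l}w_{i1}w_{l1}\Gamma_{il}\langle g_i,g_l\rangle$. With $\Xi=d\,w_1^\top U^bw_1$ and (A.12), it equals

$$d\sum_iw_{i1}^2\|g_i\|^2+j\delta+\Xi+O(m_*\omega/k^2).$$

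Both remainders are $O(a^2\delta\log d/d)$, uniformly over windows.

Before conditioning on regularity, $\mathbb E\Xi$ is the same for every $j$, because the first moments agree. It is bounded, because $|\mathbb EU_{il}|\le m_*\omega/d$. Moreover, $\operatorname{Var}\Xi\le C\operatorname{Var}U_{il}\le C\omega^2m_*/d$. Chebyshev's inequality gives $|\Xi-\mathbb E\Xi|\le\delta/8$ except with probability $Ca^4\log d/d$. The same bound, with a larger constant, holds after conditioning.

Outside this event, $|\operatorname{Var}\xi_I-v_I-j\delta|\le\delta/4$ for all $I$. Here the $v_I$ are known, do not depend on $j$, and satisfy $|v_I|\le C_3$. Put $v=C_3+1$, and add to $\xi_I$ an independent $N(0,v-v_I)$ variable. Let $\hat v$ be the average square of the results. Then, for some $\chi\sim\chi^2_{N_0}/N_0$,

$$\{v+(j-\tfrac14)\delta\}\,\chi\le\hat v\le\{v+(j+\tfrac14)\delta\}\,\chi. \tag{A.14}$$

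Our rule reports the $j$ for which $v+j\delta$ is nearest to $\hat v$. Note that $a\delta\le1\le v\le C$, and that

$$\delta\sqrt{N_0}\ge\frac c{a^2}\min\Big\{\varrho,\ \Big(\frac n{d\log^4d}\Big)^{1/4},\ \frac{d^{3/4}}{\sqrt{\log d}}\Big\}. \tag{A.15}$$

Take $a=2$. By (A.14), the rule is correct for $j=1$ when $\chi<1+c\delta$, and for $j=2$ when $\chi>1-c\delta$. The density of $\sqrt{N_0}(\chi-1)$ is bounded below on $[0,1]$, uniformly in $N_0\ge1$. Therefore

$$\gamma\ge\frac12+\frac12\,\mathbb P(|\chi-1|<c\delta)-\frac{C\log d}d\ge\frac12+c\min(1,\varrho)-\frac{C\log d}d .$$

Since $\varrho\ge cd^{-1/4}$, (A.13) gives the first assertion.

For the second assertion, fix any $a$. Then (A.15) tends to infinity, so (A.14) and Chebyshev's inequality give $\gamma\to1$. By (A.13), $\liminf\Delta(\Theta_{\rm S}(\beta))\ge1-1/a$. Letting $a\to\infty$ completes the proof. ∎
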